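\documentclass[11pt,reqno]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ptwo}{\mathcal{P}_2(\R^{d_x})}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{An elementary proof of the fast convergence of the EM algorithm under a logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

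\begin{abstract}
Caprio and Johansen bounded the error of the Expectation Maximization (EM) algorithm under an extended log-Sobolev inequality by comparing its E-step with a step of Langevin Monte Carlo. We prove their theorem without diffusions or Fokker--Planck equations. When the algorithm starts from a posterior distribution, as their argument implicitly requires, one change of variables replaces the Langevin analysis. A second short argument covers every initial distribution and shows that the dimension-dependent remainder in their bound can be deleted.
\end{abstract}

\section{Introduction}

\subsection{The Expectation Maximization Algorithm}

Let $p_\theta(x,y)$ be the joint density of latent variables $x\in\R^{d_x}$ and data $y$ in a model with parameter $\theta\in\R^{d_\theta}$. We fix the data and write
\[
\rho_\theta(x):=p_\theta(x,y),\qquad \ell(\theta,x):=\log\rho_\theta(x),\qquad Z_\theta:=\int\rho_\theta(x)\,dx,\qquad \pi_\theta:=\rho_\theta/Z_\theta .
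\]
The EM algorithm \citep{DLR} seeks a maximizer of the marginal likelihood $Z_\theta$, together with the corresponding posterior $\pi_\theta$. \citet[Theorem~8]{CJ} proved a non-asymptotic bound on its error for smooth models satisfying an extended log-Sobolev inequality. Their bound accounts for the progress made by both the parameter update and the posterior update. The purpose of this paper is to give a simpler proof of it.

\subsection{Relevant literature}

Non-asymptotic guarantees for EM have been obtained near the population parameter by \citet{BWY}, and for exponential families by \citet{KKS}. The extended log-Sobolev inequality was studied by \citet{CKPJ} for a gradient flow, and applied to EM by \citet{CJ}, whose paper is the closest to this one. \citet{CCP} give short contraction proofs for the related coordinate ascent variational inference algorithm, under different hypotheses which include a small interaction condition.

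The proof of \citet{CJ} interpolates a Langevin step by a diffusion. It applies the entropy dissipation estimate of \citet{VW} along the interpolation, bounds the drift of the parameter gradient along it, and controls the resulting constant through a Talagrand-type inequality. None of these steps is needed here.

The tools that replace them have precedents. Lemma~\ref{lem:M} is the usual estimate for alternating minimization \citep{BT}, used just as in \citet{CJ}. The computation in Lemma~\ref{lem:transport} is of the kind used for Stein variational gradient descent by \citet{Liu} and \citet{Korba}. Lemma~\ref{lem:envelope} differentiates a Hopf--Lax envelope, following \citet{BGL} and, more closely, the analysis of the proximal point method in \citet{CCSW}. The auxiliary function in Proposition~\ref{prop:E} comes from the R\'enyi variational bound \citep{LT,Dieng}, and \eqref{eq:gibbs} is a standard identity for R\'enyi divergences \citep{vEH}. We prove everything that we use about the free energy. Only Corollary~\ref{cor:distance}, which converts the bound to a distance, relies on a cited theorem.

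\subsection{A variational analysis of the EM Algorithm}

Suppose that $Z_\star:=\sup_\theta Z_\theta$ is finite. The free energy $F(\theta,q):=\KL(q\|\pi_\theta)-\log Z_\theta$ has infimum $F_\star=-\log Z_\star$, and we work with the gap
\begin{equation}\label{eq:gap}
\Delta(\theta,q):=F(\theta,q)-F_\star=\KL(q\|\pi_\theta)+\log(Z_\star/Z_\theta)\ge0 .
\end{equation}
As observed by \citet{NH}, EM minimizes this function in each argument in turn. From an initial pair $(\theta_0,q_0)$ it sets
\[
\theta_{k+1}\in\argmin_{\theta}\Delta(\theta,q_k)\quad\text{(M-step)},\qquad q_{k+1}=\pi_{\theta_{k+1}}\quad\text{(E-step)} .
\]
We write $\Delta_k:=\Delta(\theta_k,q_k)$ for any such sequence, and take $\Delta_0<\infty$, since otherwise there is nothing to bound. Let $s_\theta(x):=\nabla_\theta\ell(\theta,x)$, and let $\Ptwo$ be the set of probability densities with finite second moments.

\begin{definition}[Extended log-Sobolev inequality]
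The model satisfies the extended log-Sobolev inequality with constant $\lambda>0$ if
\begin{equation}\label{eq:lsi}
2\lambda\Delta(\theta,q)\le\norm{\int s_\theta\,dq}^2+\int\norm{\nabla_x\log\frac{q}{\rho_\theta}}^2dq
\end{equation}
for every $\theta$ and every almost everywhere differentiable $q\in\Ptwo$.
\end{definition}

We shall apply \eqref{eq:lsi} only to positive $C^2$ densities. The first assumption below is part of Assumption~1 of \citet{CJ}, and the second is their Assumption~2.

\begin{assumption}\label{ass:model}
The function $\ell$ is real-valued and $C^2$. For every $\theta$, $Z_\theta<\infty$ and $\pi_\theta\in\Ptwo$.
\end{assumption}

\begin{assumption}\label{ass:lip}
There are $L_\theta,L_x>0$ such that $\nabla\ell=(\nabla_\theta\ell,\nabla_x\ell)$ is (i) $L_\theta$-Lipschitz in $\theta$ for each $x$, and (ii) $L_x$-Lipschitz in $x$ for each $\theta$.
\end{assumption}

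The theorem of Caprio and Johansen asserts that, for all step sizes $h_j\le1/(4L_x)$,
\begin{equation}\label{eq:CJ}
\Delta_k\le e^{-\lambda(k/L_\theta+\sum_{j=1}^kh_j)}\Delta_0+B\sum_{j=1}^kh_j^2\,e^{-\lambda((k-j)/L_\theta+\sum_{i=j+1}^kh_i)},
\end{equation}
where $B=8L_x^2d_x+CL_x/2$ and $C=\frac12\sup_k\int\norm{\nabla_x\ell(\theta_{k+1},x)}^2q_k(dx)$. It also asserts that $\Delta_k\le(1-\lambda/L_\theta)^k\Delta_0$ when Assumption~\ref{ass:lip}(ii) is dropped.

The statement allows any $q_0$, but the original proof uses the relation $q_k=\pi_{\theta_k}$ at every iteration (in their Lemma~3), and so applies as written when $q_0=\pi_{\theta_0}$. Section~\ref{sec:posterior} settles that case, with $B=4L_x^2d_x$. The point is that a posterior has a Lipschitz log-density gradient, so it can be moved downhill by a deterministic map. Section~\ref{sec:general} proves the full statement, for any $q_0$ and with $B=0$, by applying \eqref{eq:lsi} to an explicit finite-dimensional family of densities.

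\section{Non-asymptotic analysis of EM}

Throughout this section, Assumptions~\ref{ass:model} and~\ref{ass:lip}(i) and the inequality \eqref{eq:lsi} are in force. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\bigl|\ell(\theta+z,x)-\ell(\theta,x)-\iprod{z}{s_\theta(x)}\bigr|\le\tfrac12L_\theta\norm z^2 .
\end{equation}
Thus $e^{\iprod{z}{s_\theta}}\rho_\theta\le e^{L_\theta\norm z^2/2}\rho_{\theta+z}$, and summing over $z\in\{-a,a\}^{d_\theta}$ shows that
\begin{equation}\label{eq:moments}
\int(1+\norm x^2)\,e^{a\norm{s_\theta(x)}}\,\pi_\theta(dx)<\infty\qquad\text{for all }a>0 .
\end{equation}
If $\Delta(\theta,q)<\infty$, then $s_\theta$ is $q$-integrable, by the inequality $ab\le a\log a+e^b$ with $a=q/\pi_\theta$ and $b=\norm{s_\theta}$. We may therefore integrate \eqref{eq:taylor} to obtain
\begin{equation}\label{eq:smooth}
\left|\Delta(\theta+z,q)-\Delta(\theta,q)+\iprod{z}{\int s_\theta\,dq}\right|\le\tfrac12L_\theta\norm z^2 .
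\end{equation}
In particular, $\int s_\theta\,dq=0$ whenever $\theta$ minimizes $\Delta(\cdot,q)$.

\subsection{EM started from a posterior}\label{sec:posterior}

We need one descent estimate for each argument of $\Delta$.

\begin{lemma}\label{lem:M}
For every $\theta$, we have $\inf_{\theta'}\Delta(\theta',\pi_\theta)\le(1-\lambda/L_\theta)\Delta(\theta,\pi_\theta)$.
\end{lemma}

\begin{proof}
Let $m=\int s_\theta\,d\pi_\theta$. By \eqref{eq:smooth}, $\Delta(\theta+m/L_\theta,\pi_\theta)\le\Delta(\theta,\pi_\theta)-\norm m^2/(2L_\theta)$. By \eqref{eq:lsi}, $\norm m^2\ge2\lambda\Delta(\theta,\pi_\theta)$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let Assumption~\ref{ass:lip}(ii) hold. Let $q\in\Ptwo$ be positive and $C^2$, and suppose that $v:=\nabla_x\log(\rho_\theta/q)$ is $b$-Lipschitz. Then, for $0\le h\le1/(2b)$,
\[
\KL(q\|\pi_\theta)\ge\left(h-\tfrac12L_xh^2\right)\int\norm v^2dq-b^2d_xh^2 .
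\]
\end{lemma}

\begin{proof}
Since $hv$ is a contraction, $x\mapsto x+hv(x)$ is a $C^1$ diffeomorphism. Let $X\sim q$, and let $q'$ be the law of $X+hv(X)$. A change of variables gives
\[
0\le\KL(q'\|\pi_\theta)=\KL(q\|\pi_\theta)-E\log\det\{I+h\nabla v(X)\}-E\{\ell(\theta,X+hv(X))-\ell(\theta,X)\}.
\]
All terms are finite, because $\ell(\theta,\cdot)$ and $\log q$ have Lipschitz gradients and $q\in\Ptwo$. The matrix $\nabla v$ is symmetric with eigenvalues in $[-b,b]$, and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. This and Taylor's formula yield
\begin{align*}
\log\det(I+h\nabla v)&\ge h\,\nabla\cdot v-b^2d_xh^2,\\
\ell(\theta,x+hv)-\ell(\theta,x)&\ge h\iprod{\nabla_x\ell}{v}-\tfrac12L_xh^2\norm v^2 .
\end{align*}
Finally, $qv$ and its divergence are integrable, so integration by parts gives
\[
\int(\nabla\cdot v+\iprod{\nabla_x\ell}{v})\,dq=\int\iprod{\nabla_x\ell-\nabla_x\log q}{v}dq=\int\norm v^2dq .\qedhere
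\]
\end{proof}

\begin{proposition}\label{prop:posterior}
If Assumption~\ref{ass:lip}(ii) holds and $q_0=\pi_{\theta_0}$, then \eqref{eq:CJ} holds for all $h_j\in[0,1/(4L_x)]$ with $B=4L_x^2d_x$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:transport} at $(\theta_{k+1},q_k)$ with $h=h_{k+1}$. Here $v=\nabla_x\ell(\theta_{k+1},\cdot)-\nabla_x\ell(\theta_k,\cdot)$, so we can take $b=2L_x$. The M-step makes the first term on the right of \eqref{eq:lsi} vanish, whence $\int\norm v^2dq_k\ge2\lambda\Delta(\theta_{k+1},q_k)$. Using $h-L_xh^2/2\ge h/2$ and then Lemma~\ref{lem:M},
\begin{align*}
\Delta_{k+1}=\Delta(\theta_{k+1},q_k)-\KL(q_k\|\pi_{\theta_{k+1}})
&\le(1-\lambda h)\Delta(\theta_{k+1},q_k)+4L_x^2d_xh^2\\
&\le e^{-\lambda(h+1/L_\theta)}\Delta_k+4L_x^2d_xh^2 .
\end{align*}
Induction on $k$ gives \eqref{eq:CJ}.
\end{proof}

\subsection{EM started from an arbitrary distribution}\label{sec:general}

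For a general $q_0$, the first M-step may make no progress, since $\theta_0$ may already minimize $\Delta(\cdot,q_0)$. We must therefore obtain the whole rate in \eqref{eq:CJ} from the E-step. We do so by reducing to the following fact about functions on Euclidean space.

\begin{lemma}\label{lem:envelope}
Let $0<\lambda\le L\le K$ and $D\in\R$. Suppose that $f\in C^1(\R^n)$ satisfies, for all $z$,
\[
f(z)\le D+\tfrac12L\norm z^2,\qquad 2\lambda f(z)\le\norm{\nabla f(z)}^2+K(K-L)\norm z^2 .
\]
Then $f(0)\le(1-\lambda/K)D$.
\end{lemma}

\begin{proof}
Put $\delta=K-L$. For $c>K$, define
\[
\Phi(c):=\max_z\left\{f(z)-\tfrac12(c-\delta)\norm z^2\right\}\in[f(0),D].
\]
The maximum is attained because $c-\delta>L$. The function $\Phi$ is convex, hence locally Lipschitz. Wherever it is differentiable, a maximizer $z$ satisfies $\Phi'(c)=-\norm z^2/2$ and $\nabla f(z)=(c-\delta)z$. The second hypothesis then gives
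\[
2\lambda\Phi(c)\le\{(c-\delta)^2-\lambda(c-\delta)+K\delta\}\norm z^2\le c(c-\lambda)\norm z^2=-2c(c-\lambda)\Phi'(c),
\]
since the two coefficients of $\norm z^2$ differ by $\delta\{2(c-K)+L-\lambda\}\ge0$. Thus $(1-\lambda/c)\Phi(c)$ is non-increasing. Its limit as $c\downarrow K$ is at most $(1-\lambda/K)D$, and its limit as $c\to\infty$ is at least $f(0)$.
\end{proof}

Let $M>0$ be a Lipschitz constant of $\theta\mapsto\nabla_x\ell(\theta,x)$ valid for all $x$. Assumption~\ref{ass:lip}(i) allows $M=L_\theta$. If (ii) also holds, we can take $M=\min(L_\theta,L_x)$, because the two mixed blocks of $\nabla^2\ell$ are transposes and have the same operator norm.

\begin{proposition}\label{prop:E}
Suppose that $\lambda\le L_\theta$, that $\Delta(\theta,q)<\infty$, and that $\theta$ minimizes $\Delta(\cdot,q)$. Then, for every $\tau\in[0,1)$,
\[
\Delta(\theta,\pi_\theta)\le\frac{1-(1-\tau^2)\lambda/L_\theta}{1+\tau\lambda/M}\,\Delta(\theta,q).
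\]
\end{proposition}

\begin{proof}
Write $g=\Delta(\theta,\pi_\theta)$ and $H=\KL(q\|\pi_\theta)$, so that $\Delta(\theta,q)=g+H$. Set $K=L_\theta/(1-\tau^2)$ and $\alpha=1+\tau K/M$, so that $(\alpha-1)^2M^2=K(K-L_\theta)$. For $z\in\R^{d_\theta}$, define
\[
N(z):=\int\rho_{\theta+z}^\alpha\pi_\theta^{1-\alpha}\,dx,\qquad
p_z:=\frac{\rho_{\theta+z}^\alpha\pi_\theta^{1-\alpha}}{N(z)},\qquad
f(z):=\log Z_\star-\frac1\alpha\log N(z).
\]
By \eqref{eq:taylor} and Assumption~\ref{ass:lip}(i), for $z$ in a bounded set the integrand and its $z$-gradient are dominated by a multiple of $e^{a\norm{s_\theta}}\pi_\theta$ for some $a$. Hence \eqref{eq:moments} shows that $p_z\in\Ptwo$ and that $f$ is $C^1$, with $\nabla f(z)=-\int s_{\theta+z}\,dp_z$. Also $f(0)=g$. Taking logarithms in the definition of $p_z$ and integrating against $r\in\{q,p_z\}$ gives
\begin{equation}\label{eq:gibbs}
\Delta(\theta+z,r)=f(z)+\frac1\alpha\KL(r\|p_z)+\left(1-\frac1\alpha\right)\KL(r\|\pi_\theta).
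\end{equation}

This identity supplies both hypotheses of Lemma~\ref{lem:envelope}. First take $r=q$. By \eqref{eq:smooth} and $\int s_\theta\,dq=0$,
\[
f(z)\le\Delta(\theta+z,q)-(1-1/\alpha)H\le g+H/\alpha+\tfrac12L_\theta\norm z^2 .
\]
Next take $r=p_z$. Since $\nabla_x\log(p_z/\rho_{\theta+z})=(\alpha-1)\{\nabla_x\ell(\theta+z,\cdot)-\nabla_x\ell(\theta,\cdot)\}$, the inequality \eqref{eq:lsi} gives
\[
2\lambda f(z)\le2\lambda\Delta(\theta+z,p_z)\le\norm{\nabla f(z)}^2+(\alpha-1)^2M^2\norm z^2 .
\]
Lemma~\ref{lem:envelope} now yields $g\le(1-\lambda/K)(g+H/\alpha)$. Equivalently,
\[
\{1+(\alpha-1)\lambda/K\}\,g\le(1-\lambda/K)(g+H),
\]
which is the claim.
\end{proof}

To compare this factor with the exponential in \eqref{eq:CJ}, we need to know that $\lambda/L_x$ is not large.

\begin{lemma}\label{lem:constant}
If Assumption~\ref{ass:lip}(ii) holds, then $\lambda\le4L_x$.
\end{lemma}

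\begin{proof}
Let $G(\theta)=\log\int\rho_\theta(x)e^{-L_x\norm x^2/4}dx$, and let $r_\theta$ be the normalized integrand. By \eqref{eq:taylor} and \eqref{eq:moments}, $G$ is $C^1$ and $\nabla G(\theta)=\int s_\theta\,dr_\theta$. Take $X\sim r_\theta$ with mean $m$. Then $v:=\nabla_x\log(\rho_\theta/r_\theta)=L_xx/2$, and we put $J=E\norm{v(X)}^2$. The gradient of $U=-\log r_\theta$ is $(3L_x/2)$-Lipschitz, so integration by parts gives
\[
d_x=E\iprod{X-m}{\nabla U(X)-\nabla U(m)}\le\tfrac32L_xE\norm X^2=6J/L_x .
\]
Lemma~\ref{lem:transport}, with $b=L_x/2$ and $h=1/(4L_x)$, therefore implies
\[
\Delta(\theta,r_\theta)\ge\KL(r_\theta\|\pi_\theta)\ge\frac{7J}{32L_x}-\frac{d_x}{64}\ge\frac{J}{8L_x}.
\]
Substituting in \eqref{eq:lsi} and dividing by $J\ge L_xd_x/6$, we find, for every $\theta$,
\[
\frac{\lambda}{4L_x}\le1+\frac{6\norm{\nabla G(\theta)}^2}{L_xd_x}.
\]
As $G\le\log Z_\star$, the function $G(\theta)-\varepsilon(1+\norm\theta^2)^{1/2}$ has a maximizer for each $\varepsilon>0$, and there $\norm{\nabla G}\le\varepsilon$. Let $\varepsilon\to0$.
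\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:lip} hold, and let the model satisfy the extended log-Sobolev inequality with constant $\lambda>0$. For every initial pair $(\theta_0,q_0)$ and every $k\ge1$,
\begin{equation}\label{eq:main}
F(\theta_k,q_k)-F_\star\le\exp\left\{-k\lambda\left(\frac1{L_\theta}+\frac1{4L_x}\right)\right\}\{F(\theta_0,q_0)-F_\star\}.
\end{equation}
Consequently \eqref{eq:CJ} holds for all $h_j\le1/(4L_x)$ and all $B\ge0$. Without Assumption~\ref{ass:lip}(ii), we still have $\Delta_k\le(1-\lambda/L_\theta)_+^k\Delta_0$, where the positive part can matter only if $Z_\theta$ is constant.
\end{theorem}

\begin{proof}
If $Z_\theta$ is constant, then $\Delta_k=0$ for $k\ge1$ by \eqref{eq:gap}. Otherwise $\Delta(\theta,\pi_\theta)>0$ for some $\theta$, and Lemma~\ref{lem:M} forces $u:=\lambda/L_\theta\le1$. Put $t=\lambda/M$. Proposition~\ref{prop:E} at $(\theta_{k+1},q_k)$, together with $\Delta(\theta_{k+1},q_k)\le\Delta_k$, gives
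\[
\Delta_{k+1}\le\frac{1-(1-\tau^2)u}{1+\tau t}\,\Delta_k\qquad(k\ge0).
\]
The choice $\tau=0$ proves the last assertion.

Under Assumption~\ref{ass:lip}(ii), choose $\tau=1/2$ and $M=\min(L_\theta,L_x)$. Then $u\le t\le4$ by Lemma~\ref{lem:constant}, and
\[
u+\log(1-3u/4)\le\frac{u(1-u)}4\le\log(1+t/2)-t/4 .
\]
The first inequality follows from $\log(1-a)\le-a-a^2/2$. For the second, the right side is concave in $t$, is at least $u/4-u^2/8$ at $t=u$, and equals $\log3-1>1/16$ at $t=4$. Hence $\Delta_{k+1}\le e^{-u-t/4}\Delta_k$, and \eqref{eq:main} follows from $t\ge\lambda/L_x$. Finally, $\sum_{j=1}^kh_j\le k/(4L_x)$, so the right side of \eqref{eq:main} is at most the first term in \eqref{eq:CJ}.
\end{proof}

Convergence of the iterates follows as in \citet[Corollary~9]{CJ}. Let $\mathcal O_\star=\argmax_\theta Z_\theta$ and $\mathcal M_\star=\{(\theta,\pi_\theta):\theta\in\mathcal O_\star\}$, and let $\mathsf d((\theta,q),(\theta',q'))^2=\norm{\theta-\theta'}^2+W_2(q,q')^2$, where $W_2$ is the Wasserstein-2 distance.

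\begin{corollary}\label{cor:distance}
In the setting of Theorem~\ref{thm:main}, suppose also that the second moments of $\pi_\theta$ are bounded over $\mathcal O_\star$. Then, for $k\ge1$,
\[
\lambda\,\mathsf d((\theta_k,q_k),\mathcal M_\star)^2\le2e^{-k\lambda(1/L_\theta+1/(4L_x))}\Delta_0 .
\]
\end{corollary}

\begin{proof}
We use the extended Otto--Villani theorem of \citet{CKPJ}, in the form given by \citet[Theorem~2]{CJ}. It states that Assumption~\ref{ass:model}, an upper bound on $\nabla^2\ell$, the above moment condition and \eqref{eq:lsi} together imply $\lambda\,\mathsf d((\theta,q),\mathcal M_\star)^2\le2\Delta(\theta,q)$ for all $\theta$ and all $q\in\Ptwo$. Assumption~\ref{ass:lip} bounds $\nabla^2\ell$, so the claim follows from \eqref{eq:main}.
\end{proof}

\section{Discussion}

The remainder in \eqref{eq:CJ} comes from comparing the E-step with a discretized gradient step. In Lemma~\ref{lem:transport} it appears as the second-order term of a log-determinant. Proposition~\ref{prop:E} discretizes nothing, and the resulting bound has no step sizes to optimize and no explicit dependence on the dimension. From the second iteration onwards, its factor can also be multiplied by the factor $1-\lambda/L_\theta$ of Lemma~\ref{lem:M}, because the two estimates concern different halves of the iteration.

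The two arguments use different parts of Assumption~\ref{ass:lip}. Proposition~\ref{prop:posterior} needs only that $\nabla_\theta\ell$ be Lipschitz in $\theta$ and $\nabla_x\ell$ in $x$. The bound \eqref{eq:main} also uses the control of mixed derivatives that the assumption provides.

We have treated only the exact EM algorithm. \citet{CJ} also study first-order and Langevin variants. When a Langevin step is part of the algorithm, its discretization error has to be analysed, and the arguments given here do not replace theirs.

\end{document}
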